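# Averaging over Slices in First-Order MPE

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform assignment reduction of Apsel and Brafman shrinks a first-order MPE (Most Probable Explanation) task by deleting argument positions from predicates. Its correctness consists of two claims: some optimal assignment ignores the deleted positions, and the reduced model has the same optimal weight as the original. We derive both from one identity. The weight of any assignment is the geometric mean of the weights that the reduced model gives to its *slices*, which are obtained by fixing constants in the deleted positions. The identity follows from linearity of expectation, and the theorem follows from it in one line. The proof covers constraints, zero potentials and every fusion strategy.

## 1 Introduction

A parfactor model [8] describes a large factor network by a few first-order templates. Lifted inference works on the templates directly, and for MPE queries it can exploit symmetries that are of no help in computing the partition function.

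Apsel and Brafman [1] gave a general method of this kind. A symbolic procedure finds argument positions on which an optimal assignment need not depend, and a reduction deletes them. Their correctness argument has two stages. The first, given as an outline, transforms the model into an equivalent one that can be solved by table lookup. The second translates assignments between the original and reduced models in both directions, one predicate at a time.

Related reductions were later found for Markov logic. Sarkhel et al. [9] treat models without shared terms. The single occurrence rule of Mittal et al. [6] has the proof closest to ours: it splits the model into isomorphic sub-theories, one per constant, and uses the same solution in each. The rule was reformulated for a constraint language in [7], and extended to marginal MAP by a convexity argument in [10].

In this paper we prove the theorem of [1] by a single averaging step. We regard the detection procedure as a recipe for drawing a random ground factor from each parfactor, and we compute the expected log-potential of that factor in two ways. No intermediate table is built and no sub-problem is solved.

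Averaging over random maps is a known way to compare optimization problems. Our random slice is an instance of the inverse fractional homomorphisms of Carbonnel et al. [2], and Kuželka et al. [4] relate the statistics of relational structures to those of random substructures. We use no result from these papers. The contribution is the identity for the reduction of [1] and its short proof.

We first recall the model and illustrate the identity on two examples. We then define the operators and give the proof, followed by two further consequences. An appendix checks that our definition of fusion loses no generality.

## 2 Background

### 2.1 Model Representation

An *atom* is an expression $p(t_1,\dots,t_n)$ whose terms are constants or logical variables. Logical variables have finite domains, and ground atoms are random variables with finite ranges. A *parfactor* $g=(L,C,A,\phi)$ consists of logical variables $L$, a constraint $C$, a list $A$ of atoms over $L$, and a nonnegative table $\phi$ indexed by the values of these atoms. A *model* is a finite set of parfactors.

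A *grounding* of $g$ is a substitution of constants for $L$ that satisfies $C$. We write $gr(g)$ for the set of groundings, and $gr(S:C)$ for the set of their restrictions to $S\subseteq L$. Parfactors without groundings play no role and are discarded.

As in [1, 5], input constraints are in *normal form*: once some variables are legally bound, the number of legal values for a further variable does not depend on the binding. We need this only so that the exponents in Section 4.3 are well defined.

### 2.2 Shattering and Fusion

The input model is *completely shattered*: any two atoms, under their constraints, cover equal or disjoint sets of ground atoms. Following [1], predicates are named so that two atoms share a predicate exactly when they cover the same set. We call them *instances* of that predicate.

*Fusion* [3] unifies some variables of $g_1$ with variables of $g_2$, and forms a parfactor $h$ with the atoms of both and the conjunction of their constraints. Its table is $\phi_1^{e_1}\phi_2^{e_2}$, where $e_i=|gr(g_i)|/|gr(h)|$. A fusion must preserve weights. When it is applied symbolically, without looking at tables, it must do so whatever tables its operands carry. The standard condition for this (see [11]) is:

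> **(F)** For $i=1,2$, all groundings of $g_i$ have the same positive number of extensions to a grounding of $h$.

The Appendix shows that this condition is no additional restriction.

### 2.3 First-Order MPE

An *assignment* $v$ gives a value to every ground atom, including, for convenience, those that occur in no factor. Its weight is

$$
w_G(v)=\prod_{g\in G}w_g(v),\qquad w_g(v)=\prod_{\theta\in gr(g)}\phi\big(v(A\theta)\big). \tag{1}
$$

An MPE is an assignment of maximum weight. As in [1], weights are unnormalized.

## 3 Walk-through: Averaging over Slices

### 3.1 A Single Parfactor

Consider the running example of [1], over a domain of size $n$:

$$\phi: fr(Y,X),\ fr(Z,X),\ k(Y,Z).$$

The reduced model $G'$ is $\phi^n: fr'(Y),fr'(Z),k(Y,Z)$. Given an assignment $v$ and a constant $x$, let the slice $v_x$ give $fr'(y)$ the value that $v$ gives $fr(y,x)$, and agree with $v$ on $k$.

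Then $w_{G'}(v_x)$ is the $n$-th power of the product of the ground factors with $X=x$. Hence $w_G(v)$ is the geometric mean of the $n$ numbers $w_{G'}(v_x)$. No assignment can beat its best slice, and an assignment whose slices all coincide has the weight of that slice.

### 3.2 Multiple Parfactors with Constraints

Now take

$$\phi: p(X),q(Y)\mid X\ne Y\qquad\text{and}\qquad \psi: q(Y),r(Z)\mid Y\ne Z.$$

Here it is unsafe to make one predicate uniform while holding the others fixed. If $n=2$, $\phi$ rewards equal values, and $q$ takes two different values, then the best $p$ is not uniform.

Averaging handles all predicates together. Draw a uniformly random triple with $x\ne y\ne z$, and let the slice consist of the values of $p(x),q(y),r(z)$. The pair $(x,y)$ is a uniform grounding of the first parfactor, and $(y,z)$ is a uniform grounding of the second. So $w_G(v)$ is again the geometric mean of the slice weights, now in the model $\phi^{n(n-1)}:p',q'$ and $\psi^{n(n-1)}:q',r'$.

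In general, the detection procedure tells us how to draw the slice.

## 4 Formal Definitions

The operators in this section are those of [1].

### 4.1 Overlap Set, Anchoring and Alignment

The *overlap set* of a parfactor consists of the variables that occupy some position in one instance of a predicate, but not in another instance in that parfactor.

To *anchor* a set of variables in $h=(L,C,A,\phi)$, first enlarge it to its *effect scope* $E$. This is the minimal superset whose binding has no influence on the legal bindings of the remaining variables. In other words:

> **(A)** $gr(h)=gr(E:C)\times gr(L\setminus E:C)$.

The anchored parfactor has variables $L\setminus E$ and groundings $gr(L\setminus E:C)$. In its atoms, each variable of $E$ is replaced by $*$. A starred atom abbreviates the list of its instantiations over $E$.

*Alignment* performs further anchorings until all instances of each predicate have stars in the same positions. (A constant in such a position counts as a star.)

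### 4.2 Detecting Uniform Assignments

The detection procedure, Algorithm 1 of [1], runs as follows.

1. While some parfactor has a nonempty overlap set, anchor that set and align the model.
2. If two parfactors share a predicate, fuse them and return to step 1.
3. Output the atoms of the current model.

Each anchoring removes a variable and each fusion removes a parfactor, so the procedure halts. Fix any run, and let $H$ be its final model. A variable of the input *survives* if it is never anchored. It then becomes a variable of $H$, possibly renamed by fusions.

In $H$, the instances of a predicate $p$ all lie in one parfactor. They have the same stars by alignment, the same variables because there is no overlap, and the same constants by shattering. Therefore:

> **(H)** All instances of $p$ in $G$ have turned into one and the same formula $p_*$ of $H$.

The starred positions of $p_*$ are called *anchored*, and we call the others *free*. An assignment is *partially uniform* if its value on each ground atom depends only on the predicate and the arguments in anchored positions.

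### 4.3 Uniform Assignment Reduction

For an atom $\alpha$ with predicate $p$, let $\alpha'$ be the atom with a new predicate $p'$ obtained by deleting the free positions. For a list $A$, define $A'$ entrywise.

Algorithm 2 of [1] makes this replacement in the input model, one predicate at a time. After each replacement it drops from each parfactor the variables that occur in no atom, and projects the constraint. It then raises the table to the number of legal ways to restore the dropped variables. Let $g'$ be the final form of $g=(L,C,A,\phi)$, and let $G'$ be the resulting model.

The successive exponents multiply to the number of groundings of $g$ that extend a given grounding of $g'$. Writing the power of $\phi$ as one copy of $\phi$ per extension, we get, for every assignment $u$ of $G'$,

$$
w_{g'}(u)=\prod_{\theta\in gr(g)}\phi\big(u(A'\theta)\big). \tag{2}
$$

### 4.4 Slices

Let $T$ be the set of ways to choose one grounding for each parfactor of $H$. Each $\tau\in T$ fills the free positions of every $p_*$ with constants. The *slice* of $v$ at $\tau$ is the assignment of $G'$ given by

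$$
v_\tau\big(p'(\mathbf c)\big)=v\big(p_*\tau\text{ with }\mathbf c\text{ in place of the stars}\big).
$$

The *lift* of an assignment $u$ of $G'$ is defined on ground atoms by $\bar u(\alpha)=u(\alpha')$. It is partially uniform, and all its slices equal $u$.

## 5 Correctness of the Simplification

### 5.1 The Slice Identity

We set $\log 0=-\infty$. All sums below are finite and have positive coefficients, so zero potentials need no separate treatment.

**Proposition 1.** *For every assignment $v$ of $G$, and $\tau$ uniform in $T$,*

$$
\log w_G(v)=\mathbb E_\tau\,\log w_{G'}(v_\tau). \tag{3}
$$

*Proof.* Draw $\tau$, which gives each parfactor of $H$ a uniform grounding. Undo the run, last step first, keeping a grounding for each current parfactor.

- To undo a fusion, restrict the grounding to each operand. The restrictions are uniform by (F).
- To undo an anchoring, append a fresh, independent, uniform element of $gr(E:C)$. The result is uniform by (A).

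We arrive at a uniform grounding $\theta_g$ of each $g=(L,C,A,\phi)$ in $G$. Its surviving variables have their values from $\tau$, and its other variables have theirs from the fresh draws. By (H), the free positions of $A\theta_g$ are filled as $\tau$ prescribes, so $v(A\theta_g)=v_\tau(A'\theta_g)$. Also by (H), $A'$ contains no surviving variable, so $A'\theta_g$ is independent of $\tau$. Using (1), these two facts, and (2), in that order,

$$
\begin{aligned}
\log w_g(v)&=|gr(g)|\;\mathbb E\log\phi\big(v(A\theta_g)\big)\\
&=|gr(g)|\;\mathbb E\log\phi\big(v_\tau(A'\theta_g)\big)\\
&=\mathbb E_\tau\sum_{\theta\in gr(g)}\log\phi\big(v_\tau(A'\theta)\big)\\
&=\mathbb E_\tau\log w_{g'}(v_\tau).
\end{aligned}\tag{4}
$$

Sum over $g\in G$. $\square$

### 5.2 The Main Theorem

The next statement comprises Propositions 1 and 2 of [1].

**Proposition 2.** *Let $G$ be a completely shattered model. For every run of the detection procedure, $G$ has a partially uniform MPE, and $G$ and $G'$ have the same MPE weight. Moreover, the lift of any MPE of $G'$ is an MPE of $G$.*

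*Proof.* Let $u$ be an MPE of $G'$ and let $v$ be any assignment of $G$. Applying (3) to $v$ and to $\bar u$ gives

$$
w_G(v)\ \le\ \max_{\tau\in T}w_{G'}(v_\tau)\ \le\ w_{G'}(u)\ =\ w_G(\bar u).\qquad\square
$$

### 5.3 Comparison with Earlier Proofs

The argument of [1] relies on a chain of equivalent models, whose tables are formed by propositionalization and fusion, to obtain a uniform optimum. It then needs two further propositions (3 and 4 there) to carry assignments to and from the reduced model, and these are applied once per predicate.

The proof above uses only the input tables and treats all predicates at once. The existence of a uniform optimum is a by-product, and both directions of the comparison come from (3). Two traces of the original remain. Equation (2) is the count of repeated factors made in the appendix of [1], and choosing the best slice plays the part of the final table lookup.

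Compared with [6], the sub-theories and the isomorphisms between them disappear. We never require the slices to split the ground network into separate pieces, only that they cover its factors evenly. This is why the constraints of Section 3.2 need no extra argument.

## 6 Further Consequences

The identity describes all optimal assignments. If the MPE weight $M$ is positive, a geometric mean of numbers in $[0,M]$ equals $M$ only when each of them does. Thus $v$ is an MPE of $G$ if and only if every slice of $v$ is an MPE of $G'$.

The same calculation also gives the single occurrence rule of [6]. Take an unconstrained model and a set of argument positions with a common domain. Suppose that in each parfactor where these positions appear, they are all filled by one variable that occupies no other position. Declare them free, let $\tau$ put one uniformly random constant in all of them, and draw the other variables independently and uniformly. There is no run to undo, and (4) applies unchanged.

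## 7 Conclusion

The uniform assignment reduction is correct because the log-weight of an assignment is the average log-weight of its slices. Anchoring and fusion enter only through two facts about uniform distributions: independent uniform draws give a uniform element of a product, and a map with fibers of equal size preserves uniformity.

## Appendix – The Fusion Condition

We check that every symbolic fusion available to the detection procedure has the property used in Proposition 1. The procedure fuses only parfactors with empty overlap sets. Starred atoms are expanded below.

**Proposition 3.** *Let $g_1$ have no overlap, and let $h$ be formed from $g_1$ and $g_2$ as in Section 2.2. Suppose that $w_h=w_{g_1}w_{g_2}$ for all ranges and tables of the operands. Then the list of ground atoms $A_1\theta$ has the same distribution whether $\theta$ is uniform in $gr(g_1)$ or in $gr(h)$.*

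*Proof.* Fix $\theta_0\in gr(g_1)$. Let $a$ and $b$ count the groundings $\theta$ of $g_1$ and of $h$, respectively, with $A_1\theta=A_1\theta_0$. Take Boolean ranges, and let $v$ be $1$ exactly on the atoms of $A_1\theta_0$. Let $\phi_1$ be $2$ on the all-ones row and $1$ elsewhere, and let $\phi_2\equiv1$.

As $g_1$ has no overlap, two of its atoms with a common ground instance are identical. Hence $v(A_1\theta)$ is all ones exactly when $A_1\theta=A_1\theta_0$. Equality of weights now reads $2^{e_1b}=2^a$, that is, $b/|gr(h)|=a/|gr(g_1)|$. $\square$

The same holds for $g_2$. When every variable occurs in an atom, $A_i\theta$ determines the grounding of $g_i$, and the conclusion is exactly (F). Otherwise it says that the variables which do occur in atoms are distributed as under a uniform grounding. The proof of Proposition 1 reads only those variables, so it applies with "uniform" understood in this sense.
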